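# Embedded Ensembles of Growing Size: Training Dynamics and the Boundary of the Independent Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedded ensemble, such as a BatchEnsemble or a dropout ensemble with fixed masks, packs $M$ models into one network of width $N$. Velikanov et al. (2022) proved that, for fixed $M$ and infinite $N$, the models decouple at initialization if the last-layer modulations have mean $\mu=0$. We allow any $M\le N^{1-c}$ and follow the whole training trajectory, for smooth activations, arbitrary depth and quadratic loss. Up to a factor $N^{o(1)}$, all $M$ models stay within $\sqrt{M/N}+M\mu^2$ of separately trained networks at all times. Both terms are attained, and the interaction between models does not vanish when $M\gtrsim N$. For $\mu=0$, the averaged prediction stays within $M^{-1/2}+M/N$ of the infinite-ensemble kernel predictor. This rate is also attained, and it is smallest at $M\approx N^{2/3}$.

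## 1 Introduction

Averaging independently trained networks reduces the variance of their predictions, but $M$ networks need $M$ times the memory of one. *Embedded ensembles* (EE), which include BatchEnsembles (Wen et al., 2020) and dropout ensembles (Gal and Ghahramani, 2016), avoid this cost. Their models use the weights of one reference network and differ only in vectors of multiplicative *modulations*. As a result, the gradient of each model perturbs all the others.

Velikanov et al. (2022) identified when this interaction disappears. They fix $M$ and send the layer widths to infinity one after another. Their Theorems 1 and 2 show that, at initialization, the outputs are Gaussian and the Neural Tangent Kernel (NTK) is deterministic. The covariance and the NTK between different models vanish if $\mu=0$. For nonnegative nondecreasing activations, they do not vanish if $\mu\ne0$. The passage from initialization to training rests on an argument that the authors describe as non-rigorous.

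A limit at fixed $M$ cannot tell how many models fit into a given width, or how small $\mu$ must be. Nor can it produce the optimal ensemble size seen in their experiments. We address these questions in the joint limit of large $M$ and $N$.

**Our contribution.**

- We prove that the ensemble NTK stays close to a deterministic matrix in operator norm throughout training, with $M$ growing. This covers the gradient scalings proposed for both the independent and the collective regime (Theorem 1).
- We show that the departure from separate training is governed by $\sqrt{M/N}+M\mu^2$, with upper and lower bounds (Theorem 2). Thus width $N$ accommodates $N^{1-o(1)}$ independent models, and collective behaviour sets in at $|\mu|\asymp M^{-1/2}$.
- We show that averaging reduces the interaction error to $M/N+N^{-1/2}$. In an explicit example, the ensemble size that best approximates the infinite ensemble is $N^{2/3+o(1)}$ (Theorem 3).

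## 2 Related Work

Weight-sharing ensembles remain in active use (Gorishniy et al., 2025). Zamyatin et al. (2026) report that BatchEnsembles with modulations of mean one behave almost like a single model. We know of no earlier theorem on training an EE whose size grows with the width.

Kernel limits with a fixed number of outputs are well understood (Jacot et al., 2018; Lee et al., 2019), also with weight sharing (Yang and Littwin, 2021). Rates of Gaussian approximation are known at initialization (Basteri and Trevisan, 2024; Agazzi et al., 2026) and for trained shallow networks (Mosig et al., 2025). We borrow from the first of these the coupling by matrix square roots.

The usual lazy-training argument (Chizat et al., 2019) controls the kernel on a ball containing the trajectory. For $M$ independently learning models this ball has radius of order $\sqrt M$. Moving one readout weight that far can change the kernel by $M^2/N$, so this argument stops at $M\approx\sqrt N$.

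We instead build an approximate trajectory of arbitrarily high order and bound its terms by diagrams. Expansions of training were developed by Dyer and Gur-Ari (2020), Huang and Yau (2020) and Yarotsky et al. (2026). Our vertex count is the one in the moment proof of the Marchenko–Pastur law (Bai and Silverstein, 2010). Bounding a connected cluster by one power of $N$ follows an idea used by Mingo and Speicher (2012) and Lovig et al. (2025). Lemma 4 is a variant of moment bounds for tensor programs (Golikov and Yang, 2022).

## 3 Embedded Ensembles

We use the bias-free architecture analysed by Velikanov et al. (2022), with $L$ hidden layers of width $N$. Model $\alpha\in\{1,\dots,M\}$ computes

$$
z^1_\alpha=\frac{W^1x}{\sqrt{N_0}},\quad \varphi^l_\alpha=\phi(v^l_\alpha\odot z^l_\alpha),\quad z^{l+1}_\alpha=A^{l+1}(u^l_\alpha\odot\varphi^l_\alpha),\quad f_\alpha(x)=\sum_{i=1}^N U_{\alpha i}\,a_i\,\varphi^L_{\alpha i},
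$$

where $A^l=W^l/\sqrt N$ and $U_{\alpha i}=u^L_{\alpha i}/\sqrt N$. The weights $\mathbf w=(W^1,\dots,W^L,a)$ are shared. The ensemble predicts $f^{\rm ens}=M^{-1}\sum_\alpha f_\alpha$.

Each family of modulations $u^l$ or $v^l$ may be trained, frozen, or absent (frozen at 1). This includes BatchEnsembles, dropout ensembles, and last layer dropout (LLD) ensembles, which have only frozen $u^L$.

Fix a set $\mathcal X\subset\mathbb R^{N_0}$ of $n$ inputs. It contains distinct training inputs $x_1,\dots,x_B$, with labels $y\in\mathbb R^B$, and any test inputs. We assume throughout:

- **(H1)** The activation $\phi$ is smooth. It and each of its derivatives grow at most polynomially.
- **(H2)** All initial parameters are independent, and the weights are $\mathcal N(0,1)$. Each family of modulations is identically distributed with all moments finite. We write $u^L_{\alpha i}=\mu+\xi_{\alpha i}$, where $\xi_{\alpha i}$ has mean zero and variance $\sigma^2>0$. Apart from $\mu$, these laws do not depend on $N$.
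- **(H3)** The matrix $\Phi=\big(\mathbb E\,\varphi^L_{11}(x)\varphi^L_{11}(x')\big)_{x,x'\in\mathcal X}$ satisfies $\Phi\succeq\lambda_0I$ for some $\lambda_0>0$ and all large $N$.

### 3.1 Training of Embedded Ensembles

Let $\mathcal L=\frac12\sum_{\alpha,b}(f_\alpha(x_b)-y_b)^2$. With gradient scaling $\gamma=\gamma(M)$, the shared weights and the trained modulations $\mathbf u$ follow

$$
\dot{\mathbf w}=-\tfrac{\gamma}{M}\nabla_{\mathbf w}\mathcal L,\qquad \dot{\mathbf u}=-\nabla_{\mathbf u}\mathcal L .
$$

This is the gradient flow of $\mathcal L$ in the variables $\theta=(\sqrt{M/\gamma}\,\mathbf w,\mathbf u)$, started at a random point $\theta_0$. Velikanov et al. recommend $\gamma=M$ in the independent regime and $\gamma=1$ in the collective one.

Collect the outputs in $F=(f_\alpha(x))\in\mathbb R^{Mn}$. Let $P$ be the projection onto the training coordinates, and let $Y$ hold the labels, padded with zeros. With $J=\partial F/\partial\theta$ and the ensemble NTK $\Theta=JJ^\top$, we have $\dot F=-\Theta P(F-Y)$.

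## 4 Theoretical Analysis

Let $\Theta^\times_{\alpha\beta}(x,x')$ be $\langle\nabla_{\mathbf w}f_\alpha(x),\nabla_{\mathbf w}f_\beta(x')\rangle$ at initialization, evaluated with $u^L\equiv1$. Put $K^\times=\mathbb E\,\Theta^\times_{12}$ and $K^{=}=\mathbb E\,\Theta_{11}(\theta_0)$. Since $f_\alpha$ is linear in $u^L_\alpha$,

$$
K:=\mathbb E\,\Theta(\theta_0)=I_M\otimes K^{=}+\tfrac\gamma M\mu^2(\mathbf 1\mathbf 1^\top-I_M)\otimes K^\times. \tag{1}
$$

The *kernel flow* is $\dot{\bar F}=-KP(\bar F-Y)$. Unless stated otherwise, $\bar F(0)=F(0)$.

An event holds *with overwhelming probability* if, for every $D$, it fails with probability at most $N^{-D}$ for large $N$. As in Erdős et al. (2013), $X\prec\psi$ means that for every $\tau>0$ we have $|X|\le N^\tau\psi$ with overwhelming probability. Unmarked norms are Euclidean or operator norms. Constants $c,C>0$ do not depend on $N,M,\gamma,\mu$.

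### 4.1 Output dynamics

Our scaling condition is that, for fixed $c_0,C_0>0$,

$$
1\le\gamma\le M\le N^{C_0},\qquad \gamma\le N^{1-c_0},\qquad \gamma\mu^2\le C_0. \tag{S}
$$

Put $\delta=\sqrt{\gamma/N}$. The time horizon is $T=\infty$ if $\gamma=M$ or if $u^L$ is trained. Otherwise $T$ is any fixed finite number.

**Theorem 1 (NTK $\Theta$).** *Assume (S).*

1. **(Determinacy and stationarity)** $\ \sup_{t<T}\|\Theta(\theta(t))-K\|\prec\delta$.
2. **(Kernel dynamics)** $\ \sup_{t<T}\|F(t)-\bar F(t)\|_\infty\prec\delta$.

Condition (S) covers every fixed $M$ and $\mu$. It also covers $\gamma=1$ with any fixed $\mu$ and polynomially many models.

Let $f^\circ_\alpha$ be model $\alpha$ trained alone ($M=\gamma=1$) from the same initial parameters.

**Theorem 2 (Outputs $f_\alpha$).** *Let $\gamma=M$. In items 1–3 assume (S). In items 3–4 assume $M\ge2$ and $y\neq0$, and fix $\nu\ge0$ such that $\sum_{b,b'}y_bK^\times(x_b,x_{b'})y_{b'}\ge\nu$ for large $N$.*

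1. **(Gaussianity)** *There is a centered Gaussian vector with the covariance of $F(0)$ such that Theorem 1(2) also holds for the kernel flow started from it.*
2. **(Independence)** *There are random variables $R,Z\geq 0$ with $\mathbb ER\le C$ and $Z\prec\sqrt{M/N}$ such that*
$$\sup_{t\ge0}\max_{\alpha,x}|f_\alpha(x,t)-f^\circ_\alpha(x,t)|\le Z+R\,M\mu^2 .$$
*Under a suitable coupling, the same holds with the $f^\circ_\alpha$ replaced by $M$ independently initialized and trained reference networks.*
3. **(Sharpness)** *For large $N$, with probability at least $c$,*
$$\sup_{t\le1}\max_b|f_1(x_b,t)-f^\circ_1(x_b,t)|\ge c\big(\sqrt{M/N}+\nu M\mu^2\big).$$
4. **(Breakdown of dynamic independence)** *For large $N$, with no further restriction on $M$ or $\mu$, with probability at least $c$,*
$$\max_b|\dot f_1(x_b,0)-\dot f^\circ_1(x_b,0)|\ge c\big(\sqrt{M/N}+\nu M\mu^2\big).$$

Given $\mathbf w$, the gradients of different models are i.i.d. Each weight therefore contributes a positive semidefinite matrix to $K^\times$, and

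$$K^\times\succeq\Phi^\times:=\big(\mathbb E\,\varphi^L_{11}(x)\varphi^L_{21}(x')\big)_{x,x'}\succeq0.$$

So $\nu=0$ is always allowed. One can take $\nu>0$ for every LLD ensemble, since there $\Phi^\times=\Phi$. One can also do so whenever $\phi>0$ and the labels have one sign. Item 4 concerns the total effect of the other models, so for $\nu>0$ it excludes the cancellations that Velikanov et al. explicitly leave open.

Let $f^\infty$ be the kernel flow of a single model started from zero. This is the prediction of an infinite independent ensemble of kernel models.

**Theorem 3 (Prediction $f^{\rm ens}$).** *Let $\mu=0$ and $\gamma=M\le N^{1-c_0}$.*

1. **(Averaging)** *Uniformly in $t\ge0$ and $x\in\mathcal X$,*
$$\Big|f^{\rm ens}-\frac1M\sum_\alpha\bar f_\alpha\Big|\prec\frac MN+\frac1{\sqrt N},\qquad |f^{\rm ens}-f^\infty|\prec\frac1{\sqrt M}+\frac MN.$$
2. **(Optimal size)** *Take the LLD ensemble with $L=1$, softplus activation, uniform $\pm1$ masks, $\mathcal X=\{1\}$ and $y=1$. Then*
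$$c\Big(\frac1{\sqrt M}+\frac MN\Big)\le\Big(\mathbb E\sup_{t\ge0}|f^{\rm ens}-f^\infty|^2\Big)^{1/2}\le N^{o(1)}\Big(\frac1{\sqrt M}+\frac MN\Big).$$
*If $c_0<1/3$, the minimizing $M$ in this range is $N^{2/3+o(1)}$.*

The proofs are in Appendix B. They rest on a moment bound for diagrams (Proposition 6) and an expansion of the trajectory (Proposition 7).

### 4.2 The boundary between the operating regimes

Let $\gamma=M\to\infty$.

**Independent regime.** If $M\le N^{1-c_0}$ and $M\mu^2\to0$, the EE reproduces an independent ensemble, model by model and at all times.

**Onset of the collective regime.** Suppose instead that $M\mu^2\to\chi\in(0,\infty)$. By Theorem 1 and (1), the average of the models evolves with kernel $K^=+\chi K^\times$, while deviations from the average evolve with $K^=$. If $\nu>0$, Theorem 2(3) shows that the difference from separate training persists.

**Overloading.** If $M\ge cN$, the interaction does not vanish even for $\mu=0$, by Theorem 2(4). For LLD ensembles with symmetric masks and $M>N$, training fails as well. The vector $(f_\alpha(x_b))_\alpha$ lies in the column space of $U$. By symmetry under sign changes of rows, the projection $Q$ onto this space satisfies $\mathbb E\,\mathbf 1^\top Q\mathbf 1=\mathbb E\operatorname{tr}Q\le N$. Hence $\mathbb E\mathcal L/M\ge\frac12\|y\|^2(1-N/M)$ at all times.

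## 5 Conclusion

The criterion $\mu=0$ for independence is the fixed-size case of a quantitative law with control parameter $\sqrt{M/N}+M\mu^2$. This law holds for the trained nonlinear network up to nearly linear ensemble sizes.

We assume more regularity than the initialization theorems of Velikanov et al., and ReLU is not covered. The loss is quadratic and the data set is fixed. Our upper bounds leave open the narrow range in which $M=o(N)$ but $M=N^{1-o(1)}$. Theorem 3 measures distance to the infinite ensemble, so its agreement with the observed optimum in test accuracy is only qualitative.

## A Background estimates

We assume (S) everywhere except in the proof of Theorem 2(4). Write $X=O_*(\psi)$ if $\|X\|_{L^p}\le C_{p,\tau}N^\tau\psi$ for all $p\geq 2$ and $\tau>0$, uniformly in any indices. This implies $X\prec\psi$. It is compatible with sums, products, conditional expectations and maxima over polynomially many indices.

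We use three standard facts.

- All moments of $\|A^l\|$ are bounded.
- A smooth function $S$ of a standard Gaussian vector satisfies the Poincaré inequality $\|S-\mathbb ES\|_{L^p}\le C_p\|\nabla S\|_{L^p}$ (Pisier, 1986).
- A function $S$ of independent variables satisfies $\|S-\mathbb ES\|^2_{L^p}\le C_p\sum_j\|S-S^{(j)}\|^2_{L^p}$, where $S^{(j)}$ has variable $j$ resampled. This follows from Burkholder's inequality.

Fix finitely many *seed* vectors in $\mathbb R^N$, each assigned to a layer, and denote them jointly by $\omega$. A *field* is a vector obtained from the seeds by a fixed finite sequence of two operations:

- applying, coordinatewise, a function as in (H1) to several fields of the same layer;
- multiplying by $A^l$ or $(A^l)^\top$, which moves a field between layers $l-1$ and $l$.

**Lemma 4.** *Let the seeds be independent of $W^2,\dots,W^L$, with entries whose moments are bounded uniformly in $N$. Then every field satisfies $\|X\|_\infty=O_*(1)$. If the seed entries are also independent, then $S=N^{-1}\sum_iX_i$ satisfies $S-\mathbb ES=O_*(N^{-1/2})$.*

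*Proof.* First let $\omega$ be deterministic and in the cube $\|\omega\|_\infty\le\Lambda$, where $\Lambda\ge1$. Let $DX$ be the Jacobian in $(W^2,\dots,W^L,\omega)$. We show by induction that $\|X\|_\infty+\|DX\|=O_*(\Lambda^C)$, uniformly over the cube. Coordinatewise operations preserve this by the chain rule and Hölder's inequality.

For $X'=A^lX$, and likewise for the transpose,

$$\|X'\|\le\sqrt N\|A^l\|\|X\|_\infty,\qquad\|DX'\|\le\|X\|_\infty+\|A^l\|\|DX\|.$$

Put $m_i(\omega)=\mathbb EX'_i$. The Poincaré inequality gives $X'_i-m_i=O_*(\Lambda^C)$. The first displayed bound gives $\min_j|m_j|=O_*(\Lambda^C)$. The second shows that $m_i$ is $O_*(\Lambda^C)$-Lipschitz on the cube.

By permutation symmetry, $m_j(\omega)=m_i(\omega')$, where $\omega'$ exchanges entries $i$ and $j$ of all seeds in the layer of $X'$. Since $\|\omega-\omega'\|\le C\Lambda$, every $m_i$ is $O_*(\Lambda^{C+1})$. This closes the induction. For random seeds, condition on them and take $\Lambda=1+\|\omega\|_\infty=O_*(1)$.

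For the second claim, $\|\nabla_WS\|\le N^{-1/2}\|DX\|$, so $S-\mathbb E[S\mid\omega]=O_*(N^{-1/2})$. By the chain rule, $N$ times the gradient of $S$ in any seed is a field. Resampling one seed entry therefore changes $S$ by $O_*(1/N)$. There are $O(N)$ entries, so $\mathbb E[S\mid\omega]-\mathbb ES=O_*(N^{-1/2})$. ∎

Let $\mathcal C_{\alpha\beta}(x,x')=\sum_iU_{\alpha i}U_{\beta i}\varphi^L_{\alpha i}(x)\varphi^L_{\beta i}(x')$. This is the covariance of $F(0)$ given everything except $a$. For $\gamma=M$ it is also the contribution of $a$ to $\Theta(\theta_0)$.

**Lemma 5.** *The quantities $K^=$, $K^\times$ and $\mathbb Ef_\alpha(x,0)^2$ are bounded. The contribution of each family of parameters to an entry of $\Theta_{\alpha\alpha}(\theta_0)$ or $\Theta^\times_{\alpha\beta}$ is within $O_*(N^{-1/2})$ of its mean. With $\lambda=\lambda_0\min(1,\sigma^2)$, we have $\mathbb E\,\mathcal C\succeq\lambda I$, and $K\succeq\lambda I$ if $T=\infty$.*

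*Proof.* For a standard Gaussian direction $\zeta$ in the parameters of one model, $\mathbb E\|\nabla f\|^2=\mathbb E(\partial_\zeta f)^2$. Given the lower layers and their components of $\zeta$, the pair $(z^l_i,\partial_\zeta z^l_i)$ is centered Gaussian. Its variances are averages of polynomially bounded functions of single-neuron variables in layer $l-1$. Jensen's inequality and induction bound all its moments, and those of $(f,\partial_\zeta f)$. The same applies with $u^L\equiv1$.

The vectors $\sqrt N\,\partial f_\alpha/\partial z^l_\alpha$, and likewise $\sqrt N$ times the gradients in $a$ and in the modulations, are fields. Each contribution is thus a bounded multiple of a product of at most two averages of fields, and Lemma 4 applies.

Finally, $\mathbb E\,\mathcal C\succeq\sigma^2I_M\otimes\Phi$. If $\gamma=M$, then $K\succeq\mathbb E\,\mathcal C$. If $u^L$ is trained, it contributes $I_M\otimes\Phi$ to $K$. ∎

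Put $\Pi=\mathbf 1\mathbf 1^\top/M$. By (1) and Lemma 5, for $t<T$,

$$
S_t:=e^{-tPKP}P=I_M\otimes S^1_t+\Pi\otimes S^2_t,\qquad \|S^1_t\|+\|S^2_t\|\le Ce^{-\lambda t}. \tag{2}
$$

For finite $T$ this uses only $K\succeq0$.

A *profile* is a deterministic function $\sum_\ell p_\ell(t)e^{-\beta_\ell t}$, with polynomials $p_\ell$, that is bounded on $[0,T)$. Its bound, number of terms, degrees and exponents $|\beta_\ell|$ must be bounded uniformly in $N$. It is *decaying* if it is $O(e^{-\lambda t/2})$. Any linear combination $h$ of boundedly many profiles satisfies

$$
|h'(0)|+|h''(0)|\le C\sup_{[0,1]}|h|. \tag{3}
$$

Indeed, $h$ solves a monic linear differential equation of fixed order at least three, with constant coefficients in a compact set. The supremum is a positive continuous function of these coefficients and of the normalized initial data, so compactness gives (3).

## B Dynamics of Embedded Ensembles

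### B.1 Setup and key propositions

A *diagram* $\Gamma$ is a finite multigraph with *model vertices* and *neuron vertices*. Each neuron vertex belongs to a layer.

- An *$A$-edge* joins neuron vertices of consecutive layers. A *$U$-edge* joins a model vertex to a neuron vertex of layer $L$.
- An *island* is a connected component of the subgraph of neuron vertices and $A$-edges.
- Some vertices are *roots*. A vertex, island or component is *free* if it contains no root.
- Some free islands are *marked*.

Give each model vertex an index in $\{1,\dots,M\}$ and each neuron vertex an index in $\{1,\dots,N\}$. Multiply the following factors, evaluated at initialization:

1. The entry $A^l_{ij}$ or $U_{\alpha i}$ of each edge. For a marked island, the product over its $U$-edges is replaced by that product minus its expectation.
2. At each neuron vertex, with layer $l$ and index $i$, finitely many *decorations*. A decoration is the $i$th entry of one of the following: a column of $W^1$ (if $l=1$), $a$ (if $l=L$), $u^l_\alpha$ (if $l<L$), $v^l_\alpha$, $z^l_\alpha(x)$, $\phi^{(q)}(v^l_\alpha\odot z^l_\alpha(x))$, or a standard basis vector. Here $\alpha$ is the index of some model vertex.
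3. A *coefficient* that is $O_*(\kappa)$. It may be random and depend on the model indices, but not on the neuron indices or on $u^L$.

Apply $\sum_i$ at each free neuron vertex and $\frac\gamma M\sum_\alpha$ at each free model vertex. The result is an array indexed by the roots, which we also call $\Gamma$. Its *weight* is

$$
w(\Gamma)=\kappa\,\gamma^{\mathsf c}\,\delta^{\mathsf e+\mathsf m-2\mathsf i},
$$

where $\mathsf c,\mathsf i,\mathsf m,\mathsf e$ count the free components, free islands, marked islands and $U$-edges.

Let $\mathcal D(\psi)$ be the class of sums of boundedly many diagrams of bounded size and weight $O(\psi)$. Arrays with an input index $x$ are treated one input at a time. We write $\mathbb E_U$ for expectation over $u^L$ alone.

**Proposition 6.** *Every diagram satisfies $\Gamma=O_*(w(\Gamma))$. If $\mu=0$, there are no roots, and $\mathsf e+\mathsf m$ is odd, then $\Gamma=O_*\big(w(\Gamma)(\delta+\gamma^{-1/2})\big)$.*

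**Proposition 7.** *There are functions $F_0=\bar F,F_1,F_2,\dots$, where $F_j(t)$ is a finite sum of profiles times time-independent elements of $\mathcal D(\delta^j)$, with the following property. For every $D$ and all sufficiently large fixed $k$, the sum $\tilde F=\sum_{j\le k}F_j$ satisfies*

$$\sup_{t<T}\|F(t)-\tilde F(t)\|\le N^{-D}$$

*with overwhelming probability. The first two derivatives of $F$ and $\tilde F$ agree at $t=0$. Moreover, $\sup_{t<T}\|\Theta(\theta(t))-K\|\prec\delta$.*

### B.2 Proof of Proposition 6

The power $\Gamma^{2p}$ is the disjoint union of $2p$ copies of $\Gamma$ and has weight $w(\Gamma)^{2p}$. For the first claim it therefore suffices to prove $\mathbb E_U\Gamma=O_*(w(\Gamma))$ for every diagram.

**Cumulant expansion.** Expand $\mathbb E_U\Gamma$ over partitions $\pi$ of the $U$-edges by the moment–cumulant formula. A block of size $j$ contributes $N^{-j/2}$ times the $j$th cumulant of $u^L_{11}$. It forces its edges to share their model index and their neuron index. The first cumulant is $\mu$, and the others are constants. By inclusion–exclusion, centering removes exactly those partitions in which the $U$-edges of some marked island form a union of blocks.

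Fix a remaining $\pi$, with $\mathsf s$ singletons, and identify vertices accordingly. The islands merge into *clusters*. Let $\mathsf v',\mathsf i',\mathsf c'$ count the model vertices, clusters and components that contain no root after this identification.

**Sums over clusters.** Fix the model indices. We claim that the sum over a cluster containing a root is $O_*(1)$. Choose a spanning forest of the cluster with exactly one root in each tree. For each edge outside the forest, write

$$A^l_{ij}=\mathbb E_\zeta[(A^l\zeta)_i\,\zeta_j]$$

with a new standard Gaussian seed $\zeta$. Summing each tree from its leaves produces an entry of a field, so Lemma 4 proves the claim. A cluster without a root gives $O_*(N)$, by fixing one of its indices and then summing over it.

**Counting.** Each free model vertex of the quotient contributes at most $\gamma$. Hence $\pi$ contributes

$$O_*\big(\kappa|\mu|^{\mathsf s}N^{-\mathsf e/2}\gamma^{\mathsf v'}N^{\mathsf i'}\big).$$

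Consider the graph on model vertices and clusters with one edge per block. Each component has at most one more vertex than it has edges, so $\mathsf v'+\mathsf i'\le|\pi|+\mathsf c'$. Since $N=\gamma\delta^{-2}$, the contribution is $O_*$ of

$$
w(\Gamma)\cdot\gamma^{\mathsf c'-\mathsf c}\cdot\big(|\mu|^{\mathsf s}\gamma^{|\pi|-\mathsf e/2}\big)\cdot\delta^{2\mathsf i-\mathsf m-2\mathsf i'}. \tag{4}
$$

The last three factors are bounded:

- Identification gives $\mathsf c'\le\mathsf c$.
- Since $|\pi|\le(\mathsf e+\mathsf s)/2$, the bracket is at most $(\gamma\mu^2)^{\mathsf s/2}$.
- Each cluster contributes a nonnegative integer to $2\mathsf i-\mathsf m-2\mathsf i'$, because a marked island is never a cluster on its own.

This proves the first claim.

For the second, apply (4) to $2p$ copies of $\Gamma$. Singletons now vanish. Call a copy *linked* if it shares a block with another copy.

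- If $h$ copies are linked, then $\mathsf c-\mathsf c'\ge h/2$. This gains $\gamma^{-1/2}$ per linked copy.
- An unlinked copy with a block of size at least three gains $\gamma^{-1/2}$ in the bracket.
- An unlinked copy with only pairs has an even number of $U$-edges, hence an odd number of marks. Its contribution to $2\mathsf i-\mathsf m-2\mathsf i'$ is odd, so it gains $\delta$.

Every copy thus gains a factor of at most $\delta+\gamma^{-1/2}$. ∎

### B.3 Operations on diagrams

A direction $V$ in parameter space has *size* $\psi$ if

$$\partial_VA^l\in\mathcal D(\psi/N),\qquad \partial_VU\in\mathcal D\big(\psi/(N\delta)\big),$$

and the derivatives along $V$ of $a$, $v^l$, $u^l$ (for $l<L$) and the columns of $W^1$ lie in $\mathcal D(\psi)$.

**Lemma 8.** *Let $\rho=(\rho_\alpha(x))\in\mathcal D(\psi)$. Let $V_1,\dots,V_q$ have sizes $\psi_1,\dots,\psi_q$, where $q\ge0$, and put $\Psi=\prod_i\psi_i$. Derivatives are taken at $\theta_0$ with $\rho$ and the $V_i$ held fixed.*

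1. *$F(0)\in\mathcal D(1)$ and $(\Pi\otimes I)\rho\in\mathcal D(\psi)$.*
2. *$\nabla^q(v^l_{\alpha i}z^l_{\alpha i})[V_1,\dots,V_q]\in\mathcal D(\Psi)$.*
3. *$\nabla^q(J^\top\rho)[V_1,\dots,V_q]$ has size $\delta\psi\Psi$, and $\nabla^q\Theta[V_1,\dots,V_q]\rho\in\mathcal D(\psi\Psi)$.*
4. *$(\Theta(\theta_0)-K)\rho\in\mathcal D(\delta\psi)$. If $\gamma=M$, the same holds for $\mathcal C-\mathbb E\,\mathcal C$.*
5. *If a symmetric matrix $H$ maps $\mathcal D(\psi)$ into $\mathcal D(\psi_0\psi)$ for all $\psi$, or multiplies the sizes of directions by $\psi_0$, then $\|H\|=O_*(\psi_0)$.*

*Proof.* We first establish two rules.

*Gluing.* Identify the roots of one diagram with vertices of another that lie outside its marked islands. Then $\mathsf e$ and $\mathsf m$ add, while $\mathsf c$ and $\mathsf i$ are at most the respective sums. Since $\gamma\ge1\ge\delta$, the new weight is at most the product of the two weights.

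*Differentiation.* A *template* is a diagram with no marks and a deterministic coefficient, together with *slots*. Each slot is attached to one or two vertices and holds a fixed array from some class $\mathcal D(\psi')$. The weight of a template includes these factors $\psi'$. A template is defined at every $\theta$. By gluing, its value at $\theta_0$ lies in the class given by its weight.

Differentiating a template along a direction of size $\psi'$ gives a sum of templates, with weight multiplied by $O(\psi')$. There are three cases.

- The derivative hits an $A$-edge. Deleting it raises $\mathsf c$ and $\mathsf i$ by at most one each, which costs $\gamma\delta^{-2}=N$. The new slot contributes $\psi'/N$.
- It hits a $U$-edge. Deleting it lowers $\mathsf e$ by one and raises $\mathsf c$ by at most one, which costs $\gamma/\delta=N\delta$. The new slot contributes $\psi'/(N\delta)$.
- It hits a decoration. The chain rule gives decorations times either a slot in $\mathcal D(\psi')$ or a derivative of $z^l_{\alpha i}$. Now $z^l_{\alpha i}$ is a sum of templates of weight one, decorated only by $W^1$ or by layer $l-1$. Induction on $l$ and gluing handle its derivative.

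(1) The array $f_\alpha-\mathbb E_Uf_\alpha$ has $\mathsf e=\mathsf m=\mathsf i=1$ and $\mathsf c=0$, hence weight one. The remainder $\mathbb E_Uf_\alpha=\mu N^{-1/2}\sum_ia_i\varphi^L_{\alpha i}$ is conditionally Gaussian and $O_*(1)$, so it is a valid coefficient. Applying $\Pi$ frees the root, multiplies the coefficient by $1/\gamma$, and adds a new isolated root. This preserves the weight.

(2) This is the differentiation rule.

(3) The array $\Delta^l_{\beta i}=\partial f_\beta/\partial z^l_{\beta i}$ is a decorated path from $i$ to $\beta$ with one $U$-edge. For $V=J^\top\rho$, with summation over inputs understood,

$$
\partial_VA^l_{ij}=\frac1N\cdot\frac\gamma M\sum_\beta\rho_\beta\Delta^l_{\beta i}u^{l-1}_{\beta j}\varphi^{l-1}_{\beta j},\qquad \partial_VU_{\alpha i}=\frac1N\rho_\alpha a_i\varphi^L_{\alpha i}.
$$

The second expression is replaced by zero if $u^L$ is frozen. These templates have weights $\delta\psi/N$ and $\psi/N$. Every other nonzero component is a path with one $U$-edge and $\mathsf c=\mathsf i=0$, of weight $\delta\psi$. These are the weights required for size $\delta\psi$.

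Next, $f_\alpha$ is a template of weight $\delta^{-1}$. Differentiating it and gluing in the components above writes $\Theta\rho=\partial_VF$ as a sum of templates of weight $O(\psi)$. Both representations hold at every $\theta$, so the differentiation rule gives (3).

(4) Consider any family of parameters other than $u^L$. Its contribution to $(\Theta\rho)_\alpha$ is one island with two $U$-edges. One edge ends at $\alpha$, and the other at the vertex carrying $\rho$, which is $\alpha$ itself for modulations. For a hidden matrix, the normalized inner product of its inputs is $O_*(1)$ and serves as the coefficient. The contribution of $u^L$ does not depend on $u^L$. Marking the islands therefore gives $(\Theta-\mathbb E_U\Theta)\rho\in\mathcal D(\delta\psi)$.

By Lemma 5, the entries of $\mathbb E_U\Theta-K$ are $O_*(N^{-1/2})$ for $\alpha=\beta$ and $\frac\gamma M\mu^2O_*(N^{-1/2})$ for $\alpha\ne\beta$. Using them as coefficients gives

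$$
(\mathbb E_U\Theta-K)\rho\in\mathcal D\big((1+\gamma\mu^2)N^{-1/2}\psi\big). \tag{5}
$$

Keeping only the family $a$ proves the claim for $\mathcal C$.

(5) Coordinate vectors lie in $\mathcal D(1)$, and coordinate directions have size $\sqrt N$. By Proposition 6, the entries of $H^p$ are $O_*(N^C\psi_0^p)$ with $C$ independent of $p$. The dimension is polynomial in $N$, and $\|H\|^p=\|H^p\|$. Taking $p$ large proves the claim. ∎

### B.4 Proof of Proposition 7

**Step 1: the formal series.** Consider the following system for $(\theta,\mathsf F)$, started at $(\theta_0,F(0))$:

$$
\dot\theta=-sJ(\theta)^\top r,\qquad \dot{\mathsf F}=-Kr-g,
$$
$$
r=P(\mathsf F-Y),\qquad g=\big[s(\Theta(\theta_0)-K)+\Theta(\theta)-\Theta(\theta_0)\big]r.
$$

At $s=1$ its solution is the training trajectory. Expand formally in $s$. Write $[X]_j$ for the coefficient of $s^j$, and $\theta_j,F_j,r_j,g_j$ for the coefficients of $\theta,\mathsf F,r,g$. Then $F_0=\bar F$, $r_0=S_t(F(0)-Y)$ and $g_0=0$. For $j\ge1$,

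$$
\theta_j=-\int_0^t[J^\top r]_{j-1},\qquad g_j=(\Theta(\theta_0)-K)r_{j-1}+\sum_{i=1}^j[\Theta]_i\,r_{j-i},
$$
$$
r_j=-\int_0^tS_{t-t'}\,g_j(t')\,dt',\qquad F_j=-\int_0^t(Kr_j+g_j).
$$

Here $[X(\theta)]_j$ is the sum of $\frac1{q!}\nabla^qX(\theta_0)[\theta_{j_1},\dots,\theta_{j_q}]$ over all $q$ and positive $j_1+\dots+j_q=j$. By induction, Lemma 8 and (2) give three statements:

- For $j\geq1$, $\theta_j$ is a finite sum of profiles times directions of size $\delta^j$.
- $F_j$ is a finite sum of profiles times elements of $\mathcal D(\delta^j)$.
- So are $r_j$ and $g_j$, and their profiles decay.

For the time dependence, note that every integrand contains a decaying factor from some $r_i$. Convolution with $e^{-\lambda t}$ preserves the decay rate $\lambda/2$.

The derivatives $\dot{\mathsf F}(0)$ and $\ddot{\mathsf F}(0)$ are polynomials in $s$ of degree at most two. So $\tilde F$ matches the first two derivatives of $F$ at zero once $k\ge2$.

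**Step 2: truncation.** Put $\tilde\theta=\sum_{j\le k}\theta_j$ and $\tilde r=P(\tilde F-Y)$. The bounds in this step hold for the supremum over $t<T$. Call a function $X(\theta)$ *expandable* if, for some $C$ **independent of $k$** and all large $k$,

$$
[X]_j=O_*(N^C\delta^j)\ \ (j\le k),\qquad X(\tilde\theta)=\sum_{j\le k}[X]_j+O_*(N^C\delta^{k+1}).
$$

The parameters are expandable by Proposition 6. The property survives products of boundedly many factors and sums of polynomially many terms.

Suppose that $X=v^l_{\alpha i}z^l_{\alpha i}$ is expandable. Lemma 8(2) gives the sharper bound $[X]_j=O_*(\delta^j)$. Since $\delta\le N^{-c_0/2}$, it follows that $X(\tilde\theta)-X(\theta_0)=O_*(\delta)$ for large $k$. Taylor's formula of order $k$ for $\phi^{(q)}$ at $X(\theta_0)$ then has remainder $O_*(\delta^{k+1})$. Substituting the expansion of $X$ shows that $\phi^{(q)}(X)$ is expandable.

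By induction on the layer, all entries of $J$, $\Theta$ and $\nabla^2F$ are expandable. The recursion of Step 1 therefore gives, with overwhelming probability and for all $t<T$,

$$
\|\dot{\tilde\theta}+J(\tilde\theta)^\top\tilde r\|+\|\dot{\tilde F}+\Theta(\tilde\theta)\tilde r\|\le\eta\,e^{-\lambda t/2},\qquad \eta=N^{C_1}\delta^k, \tag{6}
$$

with $C_1$ independent of $k$.

Let $H=\sum_{\alpha,x}\tilde r_\alpha(x)\nabla^2f_\alpha(x)$, evaluated at $\tilde\theta$. Its order-$j$ coefficient is a sum of decaying profiles times symmetric matrices of the form

$$V\mapsto\nabla^{q+1}(J^\top\rho)[V_1,\dots,V_q,V].$$

By Lemma 8(3) these multiply sizes by $\delta^{j+1}$, so by Lemma 8(5) their norms are $O_*(\delta^{j+1})$. In the same way, $\|\Theta(\theta_0)-K\|=O_*(\delta)$ and $\|[\Theta]_j\|=O_*(\delta^j)$. For large $k$ we conclude that

$$
\sup_{t<T}\|\Theta(\tilde\theta)-K\|\prec\delta,\qquad \sup_{t<T}e^{\lambda t/2}\|H\|\prec\delta. \tag{7}
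$$

**Step 3: stability.** By (H1), there is $\Lambda=N^{C_2}$, with $C_2$ independent of $k$, for which the following holds with overwhelming probability. On the unit ball around every $\tilde\theta(t)$, the functions $F-Y$, $\Theta$, $\mathcal L$ and their first three derivatives have norm at most $\Lambda$.

Differentiating $F(\tilde\theta)-\tilde F$ in time and using (6) gives $\|F(\tilde\theta)-\tilde F\|=O(\Lambda\eta)$. Hence

$$
\|\dot{\tilde\theta}+\nabla\mathcal L(\tilde\theta)\|=O(\Lambda^2\eta),\qquad \nabla^2\mathcal L(\tilde\theta)=J^\top PJ+H+O(\Lambda^2\eta).
$$

Put $\varrho=1/(2N\Lambda)$ and take $k$ large. By (7), on the ball of radius $\varrho$ around $\tilde\theta(t)$,

$$\nabla^2\mathcal L\succeq-(e^{-\lambda t/2}+N^{-1})I,\qquad\|\Theta-K\|\le\lambda/2.$$

Let $d(t)=\|\theta(t)-\tilde\theta(t)\|$, where $\theta(t)$ is the true trajectory. Then $d(0)=0$, and as long as $d\le\varrho$,

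$$\dot d\le(e^{-\lambda t/2}+N^{-1})\,d+O(\Lambda^2\eta)$$

almost everywhere. Grönwall's inequality gives $d=O(N\Lambda^2\eta)<\varrho/2$ up to time $\min(T,N)$.

If $T=\infty$, then $\Theta\succeq\frac\lambda2I$ as long as $d\le\varrho$, so the true residual decays like $e^{-\lambda t/2}$. Both $\|\dot\theta\|$ and $\|\dot{\tilde\theta}\|$ are then at most $N^Ce^{-\lambda t/2}$. After time $N$, the distance $d$ can thus change only by $O(N^Ce^{-\lambda N/2})$.

In both cases $d=O(N\Lambda^2\eta)$ on $[0,T)$. Increasing $k$ makes this smaller than any prescribed power of $N$. Since $F$ and $\Theta$ are $\Lambda$-Lipschitz on the balls, the proposition follows. ∎

### B.5 Proofs of Theorems 1–3

**Proof of Theorem 1.** Item 1 is part of Proposition 7. Item 2 follows from the same proposition, because $\sup_t\|F_j(t)\|_\infty=O_*(\delta^j)$ by Proposition 6. ∎

**Proof of Theorem 2.** The kernel flow started from $G$ is $G-K\int_0^tS_{t'}(G-Y)\,dt'$. By (2), it is $C$-Lipschitz in $G$ for $\|\cdot\|_\infty$, uniformly in $t$.

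*1. (Gaussianity)* We have $F(0)=Xa$, where $X$ is independent of $a$ and $XX^\top=\mathcal C$. For large $N$ we have $Mn\le N$, so we can write $X=\mathcal C^{1/2}O$ with $OO^\top=I$. Then $\zeta=Oa$ is standard Gaussian and independent of $X$. Put $G=(\mathbb E\,\mathcal C)^{1/2}\zeta$. By Lemmas 5 and 8,

$$\|\mathcal C^{1/2}-(\mathbb E\,\mathcal C)^{1/2}\|\le\lambda^{-1/2}\|\mathcal C-\mathbb E\,\mathcal C\|=O_*(\delta).$$

Given $X$, each coordinate of $F(0)-G$ is centered Gaussian with standard deviation at most this norm. Hence $\|F(0)-G\|_\infty\prec\delta$, which suffices.

*2. (Independence)* Apply Theorem 1 with $M=1$ to each model and take a union bound. The $f^\circ_\alpha$ then follow the kernel flow of $K'=I_M\otimes K^=$ up to an error $\prec N^{-1/2}$.

All entries of $K-K'$ are $O(\mu^2)$. If $S'_t$ is the semigroup of $K'$, Duhamel's formula reads

$$S_t-S'_t=-\int_0^tS_{t-t'}(K-K')S'_{t'}\,dt'.$$

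By (2), its entries are $O(\mu^2te^{-\lambda t})$. The two kernel flows from $F(0)$ therefore differ by at most $C\mu^2\|F(0)-Y\|_1$ in each coordinate. Since $\mathbb E\|F(0)-Y\|_1\le CM$, the first claim follows.

Now take $M$ independent networks, and let $\Sigma=(\sigma^2+\mu^2)\Phi$. The construction in item 1, applied to each of them, puts their initial outputs within $O_*(N^{-1/2})$ of $(I_M\otimes\Sigma^{1/2})\zeta'$, with $\zeta'$ standard Gaussian. Couple them to the EE so that $\zeta'=\zeta$. We have

$$\mathbb E\,\mathcal C=(I_M-\Pi)\otimes(\Sigma-\mu^2\Phi^\times)+\Pi\otimes\big(\Sigma+(M-1)\mu^2\Phi^\times\big).$$

Taking square roots blockwise shows that $(\mathbb E\,\mathcal C)^{1/2}-I_M\otimes\Sigma^{1/2}$ has entries $O(\mu^2)$. The two sets of initial outputs thus differ by at most $C\mu^2\|\zeta\|_1+O_*(\delta)$ in each coordinate. Theorem 1 and the Lipschitz bound finish the proof.

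We prove item 4 next, since item 3 uses it.

*4. (Breakdown of dynamic independence)* Restrict all kernels and outputs to the training inputs at $t=0$. Put

$$
\mathcal I=y^\top(\dot f_1-\dot f^\circ_1)=\sum_{\beta\ge2}y^\top\Theta_{1\beta}(y-f_\beta),\qquad \mathcal I^+=\sum_{\beta\ge2}y^\top\Theta_{1\beta}\,y.
$$

The substitution $a\to-a$ preserves the law, fixes $\Theta_{1\beta}$, and changes the sign of $f_\beta$. So $\mathcal I(a)+\mathcal I(-a)=2\mathcal I^+$, and $\mathbb P(|\mathcal I|\ge s)\ge\frac12\mathbb P(|\mathcal I^+|\ge s)$ for all $s$.

Let $h_{\alpha i}=\sum_by_b\varphi^L_{\alpha i}(x_b)$. Then

$$
\mathcal I^+=\frac1N\sum_{\beta\ge2}\sum_{i,j}u^L_{1i}u^L_{\beta j}Q_{\beta ij},\qquad Q_{\beta ij}=1_{i=j}\,h_{1i}h_{\beta i}+a_ia_j\langle\nabla_{\mathbf w}h_{1i},\nabla_{\mathbf w}h_{\beta j}\rangle .
$$

Let $\mathbb E'$ be expectation over $(a,\xi)$. The multilinear monomials in $\xi$ are orthogonal. Also, for real $s,s'$,

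$$\mathbb E(s+a_i^2s')^2=s^2+2ss'+3s'^2\ge\tfrac23s^2.$$

Keeping only the monomials $1$ and $\xi_{1i}\xi_{\beta i}$ gives

$$
\mathbb E'(\mathcal I^+)^2\ge(\mathbb E'\mathcal I^+)^2+\frac{2\sigma^4}{3N^2}\sum_{\beta\ge2}\sum_ih_{1i}^2h_{\beta i}^2 .
$$

The estimates of Appendix A for $h$ and $\Theta^\times$ involve neither $\mu$ nor $M$. They give

$$\mathbb E'\mathcal I^+=(M-1)\mu^2\big(y^\top K^\times y+O_*(N^{-1/2})\big).$$

They also show that the average of $h_{1i}^2h_{\beta i}^2$ over $\beta,i$ is within $O_*(N^{-1/2})$ of

$$\mathbb E\big(\mathbb E[h_{11}^2\mid\mathbf w]\big)^2\ge(\mathbb Eh_{11}^2)^2\ge\lambda_0^2\|y\|^4 .$$

So $\mathbb E'(\mathcal I^+)^2\ge c(M/N+\nu^2M^2\mu^4)$ with probability $1-o(1)$.

Finally, $\mathcal I^+$ is a polynomial of degree at most four in $(a,\xi)$ that is multilinear in $\xi$. Hypercontractivity (O'Donnell, 2014, Chapters 9–11) gives $\mathbb E'(\mathcal I^+)^4\le C(\mathbb E'(\mathcal I^+)^2)^2$ for such polynomials, with $C$ depending only on the law of $\xi$. The Paley–Zygmund inequality proves the lower bound for $|\mathcal I|$, and hence item 4.

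*3. (Sharpness)* Apply Proposition 7 to the EE and to the isolated model. With overwhelming probability, $y^\top(f_1-f^\circ_1)$ is within $N^{-10}$ of a linear combination of boundedly many profiles. The derivative of this combination at zero is $\mathcal I$. Now use (3) and the lower bound for $|\mathcal I|$. ∎

**Proof of Theorem 3.**

*1. (Averaging)* The terms $F_j$ with $j\ge2$ are $O_*(M/N)$. Since $\mu=0$, the operator $\Pi$ does not occur in $K$ or $S_t$. Thus $F_1$ is a combination, with profiles as coefficients, of the arrays

$$(\mathbb E_U\Theta-K)\rho,\qquad(\Theta-\mathbb E_U\Theta)\rho,\qquad\nabla\Theta[J^\top\rho']\rho .$$

Here $\rho$ and $\rho'$ are made of labels and initial outputs, so their diagrams have even $\mathsf e+\mathsf m$.

The first array is $O_*(N^{-1/2})$ by (5). The other two have weight $O(\delta)$ and odd $\mathsf e+\mathsf m$. For the second, this is because it adds two $U$-edges and one mark. For the third, $f_\alpha$ has one $U$-edge, and each of the two differentiations along a gradient adds or deletes one more.

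Averaging over $\alpha$ removes the root and preserves the weight. The second part of Proposition 6 then gives $O_*(\delta^2+\delta M^{-1/2})=O_*(M/N+N^{-1/2})$.

Finally, $M^{-1}\sum_\alpha\bar f_\alpha-f^\infty$ is a bounded linear function of $f^{\rm ens}(0)$. The latter is conditionally centered Gaussian with variances at most $\|\mathcal C\|/M=O_*(1/M)$.

*2. (Optimal size)* The upper bound follows from item 1. On the exceptional event, use $|f^{\rm ens}(t)-1|\le\|F(0)-Y\|$, whose moments are polynomially bounded. At $t=0$ we have $\mathbb E(f^{\rm ens})^2=\Phi/M$, which gives the lower bound $cM^{-1/2}$.

For the other term, put $h_i=a_i\phi(W^1_i)$ and

$$p_i=\|\nabla h_i\|^2=\phi^2+a_i^2\phi'^2,\qquad \hat p_i=\nabla p_i\cdot\nabla h_i=4a_i\phi\phi'^2+2a_i^3\phi'^2\phi'',$$

with $\phi$ and its derivatives evaluated at $W^1_i$. Then $F=Uh$ and $\Theta=U\operatorname{diag}(p)U^\top$. With $r=F-\mathbf 1$,

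$$\ddot F=\Theta^2r+U\big(\hat p\odot U^\top r\odot U^\top r\big).$$

Terms odd in $a$ have mean zero. Averaging the others over the masks gives

$$
\mathbb E\ddot f_\alpha(0)=-(\mathbb Ep_1)^2-\frac{\operatorname{Var}p_1}{N}-\frac{M-1}N\,\mathbb Ep_1^2-\frac{2M}N\,\mathbb E[\hat p_1h_1].
$$

For softplus, $\hat p_1h_1\ge0$. Also $f^\infty(t)=1-e^{-t\,\mathbb Ep_1}$, so $\ddot f^\infty(0)=-(\mathbb Ep_1)^2$. Therefore

$$\mathbb E|\ddot f^{\rm ens}(0)-\ddot f^\infty(0)|\ge c\,(M-1)/N.$$

Let $\tilde f^{\rm ens}$ be the average of $\tilde F$ over the models. By (3), $\mathbb E\sup_{t\le1}|\tilde f^{\rm ens}-f^\infty|\ge c(M-1)/N$. The moments of $\tilde F$ are polynomially bounded, so the exceptional event of Proposition 7 contributes negligibly to this expectation. The same lower bound therefore holds for $f^{\rm ens}$, up to $O(N^{-10})$. Together with the bound $cM^{-1/2}$, this proves the claim. ∎
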